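\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\allowdisplaybreaks

\begin{document}

\title{A Tight Read-Write-Storage Bound for Private Federated Learning with Top $r$ Sparsification in the Sparse, Large-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning with top $r$ sparsification, each user reads a fraction $r'$ of a model and updates a fraction $r$ of it. For a model of $L$ parameters held by $N$ non-colluding databases, Vithana and Ulukus gave four schemes that protect the values and indices of the updates in a single round. We study the optimal costs when privacy must last over all rounds. We keep their protocol format, in which each phase has one message per database, and an upload depends only on the update, a finite key shared by the users, and fresh randomness. Let $c_R$, $c_W$ and $c_S$ be the numbers of symbols downloaded, uploaded and stored per parameter read, written and held. As $r\to0$ and the field size grows, all zero-error schemes, linear or not, that leak a bounded number of bits per round satisfy
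\[
\frac{1}{c_W}+\frac{1}{\min\{c_R,c_S\}}\le 1-\frac1N .
\]
For $N\ge3$, we attain this bound with zero leakage at the symmetric point and throughout the range $c_W+\min\{c_R,c_S\}\le N$. In particular, for $r'=r$ the optimal total communication cost in this limit is $\frac{4N}{N-1}r$, and it is attained with $\frac{2L}{N-1}$ symbols per database. For large fields, this improves the reading cost, writing cost and storage of all four earlier schemes at once.
\end{abstract}

\section{Introduction}

In federated learning (FL) \cite{FL}, users train a common model by exchanging updates instead of data. The updates can still expose the data \cite{leak}, and exchanging them in full is expensive. Top $r$ sparsification addresses the second problem by keeping only the largest fraction $r$ of an update. The retained positions then depend on the data, so they need protection along with the values.

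Vithana and Ulukus \cite{VU}, building on \cite{VU0}, treat this problem with $N$ non-colluding databases. Their users address the model through a secret permutation, which the databases undo with noisy matrices. Their main theorem lists four achievable combinations of reading cost, writing cost, storage and index leakage. For large fields, the cheapest of these sends $\frac{2N}{N-2}$ symbols per parameter in each direction. Zero leakage comes with storage quadratic in the model size, and splitting the model into segments trades leakage for storage. The theorem concerns one round and has no converse.

Several other works are close to this problem. For private submodel learning, Jia and Jafar \cite{JJ} achieve a tradeoff in which the reciprocals of the upload and download costs have a constant sum, and they leave its optimality open. Optimal read and update costs of coded storage are known when there is no index to hide \cite{JiaJia}. Sparse secure aggregation among users with offline randomness is studied in \cite{TZT}. Information theoretic distributed point functions \cite{BGIK,DZ,PSM} give private writing with short keys, with the emphasis on how the key length grows with the domain. The download rate of homomorphic secret sharing is studied in \cite{FIKW}. In private information retrieval (PIR), the capacity with MDS coded storage \cite{BU} gives a reciprocal tradeoff between storage and download as the number of messages grows, and outer bounds for arbitrary storage appear in \cite{Tian}.

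In this paper, we strengthen the theorem of \cite{VU} to a capacity result with privacy over all rounds. It holds for the protocol format of \cite{VU}, in the limit of small $r$ and large fields. One inequality bounds the reading, writing and storage costs. Perfectly private schemes meet it, except possibly near its two ends, where the two costs in it add up to more than $N$. Thus, a factor of two per direction, as in \cite{VU}, is unavoidable on average when $r=r'$ and privacy has to persist. Allowing a fixed number of bits to leak in every round does not reduce this factor.

The main contribution is the converse. A writer does not have to send a query separately from its data, as a PIR user does. It may encode the indices in the correlation among its $N$ messages, so that each index set induces a different code. We split each of these codes into layers according to their redundancy. Secrecy of the values makes highly redundant layers expensive to write. Secrecy of the indices makes weakly redundant layers expensive to read or store. The second statement rests on a masking lemma that compares codes of different index sets through their marginals alone.

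\section{Problem Formulation}\label{sec:problem}

The model $W$ has $L=P\ell$ parameters in $\F_q$, grouped into $P$ subpackets. As in \cite{VU}, the designer chooses the subpacket size $\ell$. The numbers $k=Pr$ and $k'=Pr'$ are positive integers. One user acts in each round $t=1,2,\dots$, and the $N$ databases do not communicate with each other. We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$ unless indicated.

\emph{Initialization:} Given $W^{[0]}$, a coordinator generates a key $K$ for all users and a storage $S_n^{[0]}\in\mathcal S_n$ for each database $n$. These may be correlated.

\emph{Reading phase:} A set $J$ of $k'$ subpackets is selected on the database side and announced. It may be named through a labeling that depends on $K$, such as permuted indices. Database $n$ sends an answer in $\mathcal A_n$, computed from $S_n^{[t-1]}$ and the name of $J$.

\emph{Writing phase:} The user has a set $X^{[t]}$ of $k$ subpackets and increments $\Delta^{[t]}\in\F_q^{k\ell}$, which are to be added to those subpackets. It computes messages $G_n^{[t]}\in\cG_n$ from $(X^{[t]},\Delta^{[t]},K)$ and fresh randomness. Database $n$ computes $S_n^{[t]}$ from $S_n^{[t-1]}$ and $G_n^{[t]}$.

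All maps may be nonlinear and may depend on $t$. All alphabets, including that of $K$, are finite and do not depend on $t$. Note that the downloads affect the upload only through $(X^{[t]},\Delta^{[t]})$. The four schemes of \cite{VU} have this format.

\emph{Correctness:} For every sequence of updates, every $t$ and every $J$, the user recovers the current values $W_J^{[t-1]}$ without error from the answers, the name of $J$ and the key.

\emph{Privacy:} The view of database $n$ after $\tau$ rounds is $(S_n^{[0]},G_n^{[1:\tau]})$. A scheme is \emph{perfectly private} if, for all $n$ and $\tau$, this view has the same distribution for every initial model and every sequence of updates. This implies the value privacy, index privacy and model security conditions of \cite{VU} with zero leakage. For the converse we require much less. A scheme has \emph{leakage rate at most} $\epsilon$ if, for $W^{[0]}=0$ and independent uniform updates,
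\begin{align}\label{leakrate}
\limsup_{\tau\to\infty}\frac1\tau I\big(X^{[1:\tau]},\Delta^{[1:\tau]};S_n^{[0]},G_n^{[1:\tau]}\big)\le\epsilon,\qquad n\in[N].
\end{align}

\emph{Reading, writing and storage costs:} These are
\begin{align}
C_R=\frac{k'\log P+\sum_n\log|\mathcal A_n|}{L\log q},\qquad
C_W=\frac{\sum_n\log|\cG_n|}{L\log q},\qquad
C_S=\frac{\sum_n\log|\mathcal S_n|}{L\log q},
\end{align}
where $k'\log P$ accounts for announcing $J$. A triple $(c_R,c_W,c_S)$ of positive numbers is \emph{$\epsilon$-achievable} if there is a sequence of schemes with leakage rate at most $\epsilon$, with $r\to0$, $q\to\infty$ and arbitrary $r'$, such that
\begin{align}
\limsup C_R/r'\le c_R,\qquad \limsup C_W/r\le c_W,\qquad \limsup C_S\le c_S .
\end{align}

\section{Main Result}

\begin{theorem}\label{main}
Consider the setting of Section~\ref{sec:problem} with fixed $N\ge3$ and $\epsilon\ge0$.
\begin{enumerate}
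\item[(i)] Every $\epsilon$-achievable triple satisfies
\begin{align}\label{region}
\frac1{c_W}+\frac1{\min\{c_R,c_S\}}\le1-\frac1N .
\end{align}
\item[(ii)] Let $x,y>0$ with $x+y=N-1$. Suppose that (a) $x$ and $y$ are integers, or (b) $x=y$, or (c) $x$ and $y$ are rational and $xy>N-1$. There are $\ell$ and $q_0$, depending only on $x$ and $y$, with the following property. For all $P,r,r'$ and every field size $q\ge\max\{P,q_0\}$, taken prime in case (c), a perfectly private scheme without a key achieves
\begin{align}\label{costs}
C_R=r'\Big(\frac Ny+\frac{\log_qP}{\ell}\Big),\qquad
C_W=\frac{rN}{x}+\frac{N\log_qN}{\ell},\qquad
C_S=\frac Ny .
\end{align}
One can take $\ell=xy$ in case (a). In case (b) one can take $\ell=N-1$, and also $\ell=\frac{N-1}2$ if $N$ is odd.
\item[(iii)] A triple with $c_W+\min\{c_R,c_S\}\le N$ is $\epsilon$-achievable if and only if it satisfies \eqref{region}.
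\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
scheme & $C_R/r'$ and $C_W/r$ & storage per database & index leakage rate\\ \hline
\cite{VU}, case 1 & $\frac{2N}{N-2}$ & $O(\frac{L^2}{B})$ & $\log\binom Pk$\\ \hline
\cite{VU}, case 2 & $\frac{3N}{N-1}$ & $O(\frac{L^2}{BN^2})$ & $\log\binom Pk$\\ \hline
\cite{VU}, case 3 & $\frac{2N}{N-4}$ & $O(\frac{L^2}{B}+N^2B^2)$ & $\log\binom Pk$\\ \hline
\cite{VU}, case 4 & $\frac{5N}{N-1}$ & $O(\frac{L^2}{BN^2}+B^2)$ & $\log\binom Pk$\\ \hline
Theorem~\ref{main}, $x=y$ & $\frac{2N}{N-1}$ & $\frac{2L}{N-1}$ & $0$\\ \hline
\end{tabular}
\caption{Comparison as $q\to\infty$, where $B$ is the number of segments in \cite{VU}. The last column is the long-run leakage per round (Remark~\ref{rem:round}), not the single-round leakage.}
\label{tab}
\end{table}

\begin{remark}
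Let $r'/r$ be fixed. By \eqref{region} and the Cauchy--Schwarz inequality,
\begin{align}
C_R+C_W\ge(1-o(1))\,\frac{N}{N-1}\big(\sqrt r+\sqrt{r'}\big)^2 .
\end{align}
This is tight for every $N\ge3$ when $r=r'$, by case (b). By part (iii), it is also tight whenever $(\sqrt r+\sqrt{r'})^2\le(N-1)\sqrt{rr'}$, on taking $c_W/c_R=\sqrt{r'/r}$.
\end{remark}

\begin{remark}
At finite $q$, the scheme with $x=y$ has $C_R\le\frac{2r'(N+\log_qP)}{N-1}$ and $C_W\le\frac{2N(r+\log_qN)}{N-1}$. Its reading cost and storage are below those of all four cases of \cite{VU}. Its writing cost is below theirs whenever $\log_qN\le r\log_qP+r/N$. For small fields and small $r$, its writing cost can be larger.
\end{remark}

\begin{remark}\label{rem:round}
The schemes of \cite{VU} use the same permutation in all rounds. With independent uniform index sets, a database therefore learns at least $\tau\log\binom Pk-\log P!$ bits about them in $\tau$ rounds, which gives the last column of Table~\ref{tab}.

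If only single-round privacy is wanted, an elementary scheme improves on \cite{VU} for every $q$. Take $\ell=N-1$ and store the subpackets in the secretly permuted order. Share each subpacket, and each increment, as $(w_1+z,\dots,w_{N-1}+z,z)$ with a fresh uniform $z$. A writer sends these shares in the order of their permuted indices, which form a uniform $k$-set. One round then leaks nothing, each database stores $\frac L{N-1}$ symbols, $C_R=\frac{r'(N+\log_qP)}{N-1}$ and $C_W=\frac{rN(1+\log_qP)}{N-1}$. Thus, the factor of two in Theorem~\ref{main} is caused by privacy across rounds.
\end{remark}

\begin{remark}
Under perfect privacy, a database cannot tell which subpackets are updated most often. The downlink rule based on popularity, mentioned as an example in \cite{VU}, is therefore unavailable to it. Our schemes serve any announced set $J$.
\end{remark}

\begin{remark}
Other protocol formats can escape \eqref{region}. Suppose that many users read the same set in each round, and that the first of them may upload what it has read, as in the degree reduction of \cite{DN}. Use $(x,y)=(N-2,1)$, and let the first reader share $W_J$ again as in Remark~\ref{rem:round} for the others to download. Privacy remains perfect. As $q$ and the number of users grow, the average normalized costs tend to $\frac N{N-1}$ for reading and $\frac N{N-2}$ for writing.
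\end{remark}

\section{Proposed Scheme}

\subsection{General Scheme With an Example}

The user uploads a sharing of zero. At a position that is not updated, all databases multiply their shares by the same matrix, and the result is again a sharing of zero. At an updated position they use different matrices, and the result is a sharing of the increment. This is a transposed form of PIR from coded storage \cite{TGE}, with cyclic masks in the style of \cite{TSC}.

Let $d,\alpha,\beta$ be positive integers such that $yd$ is an integer and $\alpha x=\beta y$. A list of $N-1$ pairs of matrices $(M_n,E_n)$, of sizes $yd\times d$ and $\alpha\times\beta$, is \emph{admissible} if the linear map
\begin{align}\label{adm}
(Z_n)_n\longmapsto\Big(\sum_nM_nZ_n,\ \sum_nM_nZ_nE_n\Big)
\end{align}
on lists of $d\times\alpha$ matrices is bijective. Its domain and codomain have the same dimension, since $(N-1)d\alpha=yd\alpha+yd\beta$. In this section, database indices are taken modulo $N$.

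\begin{lemma}\label{lem:mat}
In each case of Theorem~\ref{main}(ii), there are $d,\alpha,\beta$ and $q_0$ such that, for $q\ge q_0$ (prime in case (c)), there are matrices $(M_n,E_n)_{n\in\mathbb Z_N}$ over $\F_q$ for which the list $(M_n,E_{n+\rho})_{n\ne n_0}$ is admissible for all $\rho,n_0\in\mathbb Z_N$.
\end{lemma}

The proof is in Section~\ref{sec:mat}. Set $\ell=yd\beta=xd\alpha$, and view each subpacket as a $yd\times\beta$ matrix. Fix distinct elements $z_1,\dots,z_P\in\F_q$.

\emph{Initialization:} Independently for each subpacket $s$, the coordinator draws $d\times\beta$ matrices $S_n(s)$, $n\in\mathbb Z_N$, uniformly subject to
\begin{align}\label{inv}
\sum_nM_nS_n(s)=W_s ,
\end{align}
and gives $S_n(s)$ to database $n$. Solutions exist, because admissibility forces any $N-1$ of the blocks $M_n$ together to have full row rank. Each database stores $Pd\beta=L/y$ symbols.

\emph{Reading phase:} Database $n$ sends $S_n(s)$ for $s\in J$, and the user applies \eqref{inv}. The answers contain $Nk'\ell/y$ symbols, which gives $C_R$ in \eqref{costs}.

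\emph{Writing phase:} The user draws independent uniform $\rho_1,\dots,\rho_P\in\mathbb Z_N$ and sets
\begin{align}
Q_n(s)=\begin{cases}\rho_s+n,&s\in X,\\ \rho_s,&s\notin X.\end{cases}
\end{align}
Independently for each $s\in X$, it draws a uniform solution $(Z_{n,s})_{n\in\mathbb Z_N}$ of
\begin{align}\label{wr}
\sum_nM_nZ_{n,s}=0,\qquad \sum_nM_nZ_{n,s}E_{\rho_s+n}=\Delta_s .
\end{align}
Let $Z_n(z)$ be the polynomial of degree less than $k$, with $d\times\alpha$ matrices as coefficients, such that $Z_n(z_s)=Z_{n,s}$ for $s\in X$. The user sends $G_n=(Z_n(\cdot),Q_n(\cdot))$, and database $n$ performs
\begin{align}
S_n(s)\leftarrow S_n(s)+Z_n(z_s)E_{Q_n(s)},\qquad s\in[P].
\end{align}
The polynomial $\sum_nM_nZ_n(z)$ has degree less than $k$ and vanishes at $k$ points, so it is zero. For $s\notin X$, the left side of \eqref{inv} therefore changes by $\big(\sum_nM_nZ_n(z_s)\big)E_{\rho_s}=0$. For $s\in X$, it changes by $\Delta_s$ because of \eqref{wr}. Hence \eqref{inv} holds in every round. Each message has $kd\alpha+P\log_qN$ symbols, which gives $C_W$ in \eqref{costs}.

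For example, let $N=3$ and $x=y=d=\alpha=\beta=1$. Take $M_n=1$ and distinct scalars $E_0,E_1,E_2$. The databases hold additive shares of the model. To update one position $s$, the user picks $Z_0+Z_1+Z_2=0$ with $\sum_nZ_nE_{\rho_s+n}=\Delta_s$. Every other position $s'$ changes by $(Z_0+Z_1+Z_2)E_{\rho_{s'}}=0$.

\subsection{Information Leakage}

Fix a database $n_0$, the initial model and the sequence of updates. Since the blocks $M_n$, $n\ne n_0$, have full row rank, each value of $S_{n_0}(s)$ extends to the same number of solutions of \eqref{inv}. Thus, the initial storage is uniform. In each round, $Q_{n_0}$ is a shift of $(\rho_s)_s$ and is uniform. Given $(\rho_s)_s$, admissibility shows that each value of $Z_{n_0,s}$ extends to exactly one solution of \eqref{wr}. The $k$ values $Z_{n_0,s}$ are therefore independent and uniform, so the polynomial $Z_{n_0}(\cdot)$ is uniform and independent of $Q_{n_0}$. Different rounds use independent randomness. The whole view is thus uniform, and the scheme is perfectly private.

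\subsection{Existence of the Matrices}\label{sec:mat}

Case (c) uses two published results.

\begin{fact}[Kruglyak, Rabanovich and Samoilenko \cite{KRS,KRS2}]\label{f1}
If $p\ge5$ is an integer and $\theta$ is a rational number with $\theta^2-p\theta+p<0$, then $\theta I$ is a sum of $p$ orthogonal projections on some nonzero finite-dimensional complex Hilbert space.
\end{fact}

\begin{fact}[see {\cite[Theorem 1.4]{GGOW}}]\label{f2}
Let $T_1,\dots,T_p$ be square complex matrices of the same size. Suppose that there are no subspaces $V,V'$ with $\dim V'<\dim V$ and $T_iV\subseteq V'$ for all $i$. Then $\sum_iT_i\otimes R_i$ is invertible for some square complex matrices $R_i$ of a common size.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:mat}]
The determinant of \eqref{adm} is a polynomial with integer coefficients in the entries of the matrices. We need a point at which $N^2$ copies of it, with renamed variables, are all nonzero. If the determinant is a nonzero polynomial over $\F_q$, such a point exists once $q$ exceeds the degree of their product. It is therefore enough to find one admissible list, indexed by $n\in[N-1]$. In case (c) a list over $\mathbb C$ suffices, since a nonzero integer polynomial remains nonzero modulo all large primes.

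\textbf{Case (a):} Take $d=1$, $\alpha=y$ and $\beta=x$. Let the $M_n$ be Vandermonde columns, so that any $y$ of them are independent. Let $E_n(i,j)$ be $1$ if $i+j=n$ and $0$ otherwise. Suppose that $(Z_n)$ is in the kernel of \eqref{adm}. Column $j$ of the second component gives $\sum_{i=1}^yM_{i+j}Z_{i+j}(i)=0$, so $Z_{i+j}(i)=0$ for all $i\in[y]$ and $j\in[x]$. For each $i$, at most $y$ coefficients in $\sum_nM_nZ_n(i)=0$ can then be nonzero, so all of them vanish.

\textbf{Case (b):} Take $d=2$, $\alpha=\beta=1$ and distinct scalars $E_n$. Let the columns of $M_n$ be the unit vectors $e_n,e_{n+1}\in\F_q^{N-1}$, with indices here taken modulo $N-1$. Row $n$ of the kernel equations reads $Z_n(1)+Z_{n-1}(2)=0$ and $E_nZ_n(1)+E_{n-1}Z_{n-1}(2)=0$, so the kernel is zero. For odd $N$, we may instead take $d=\alpha=\beta=1$ and Vandermonde columns $M_n$, with $E_n=1$ for $n\le y$ and $E_n=0$ otherwise. The second component then forces $Z_n=0$ for $n\le y$, and the first forces the remaining $y$ values to vanish.

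\textbf{Case (c):} The condition $xy>N-1$ implies $N-1\ge5$, and it is the hypothesis of Fact~\ref{f1} for $p=N-1$ and $\theta=(N-1)/y$. By taking the direct sum of all cyclic shifts of the resulting projections, we may assume that they have a common rank $d$. Taking traces shows that the space has dimension $yd$. We obtain matrices with $M_n^*M_n=I_d$ and $\sum_nM_nM_n^*=\theta I$.

The matrix $M=[M_1\cdots M_{N-1}]$ has full row rank. Its kernel $\mathcal K$ has dimension $xd$ and orthogonal projector $I-M^*M/\theta$, whose diagonal blocks are $(1-1/\theta)I_d$. Define $B_n:\mathcal K\to\mathbb C^{yd}$ by $B_n(v_1,\dots,v_{N-1})=M_nv_n$. Then
\begin{align}
\sum_nB_n^*B_n=I,\qquad \sum_nB_nB_n^*=\Big(1-\frac1\theta\Big)\sum_nM_nM_n^*=\frac xyI .
\end{align}
Let $T$ range over the tensor products of a map $B_n$ with an $xd\times yd$ matrix unit. These are square, and $\sum_TT^*T=xdI$ and $\sum_TTT^*=xdI$. If $TV\subseteq V'$ for all $T$, then, writing $P_V$ for the orthogonal projector onto $V$,
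\begin{align}
xd\dim V=\sum_T\|P_{V'}TP_V\|_F^2\le\sum_T\|P_{V'}T\|_F^2=xd\dim V' .
\end{align}
By Fact~\ref{f2}, some $\sum_nB_n\otimes E_n^{\mathsf T}$ is invertible, where the $E_n$ have size $\alpha\times\beta$ with $\alpha=yde$ and $\beta=xde$ for an integer $e\ge1$. This operator is the second component of \eqref{adm} restricted to the kernel $\mathcal K\otimes\mathbb C^\alpha$ of the first. Hence \eqref{adm} is injective, and the list is admissible.
\end{proof}

This proves Theorem~\ref{main}(ii). For achievability in part (iii), scale $c_W$ and $c=\min\{c_R,c_S\}$ down by a common factor until \eqref{region} is an equality. Put $x=N/c_W$ and $y=N/c$. Then $x+y=N-1$, and $c_W+c\le N$ gives $xy\ge N-1$. Either $x=y$, or $(x,y)$ is a limit of pairs covered by case (c). Let $r\to0$, and at each step choose $q$ so large that $\log_qP$ and $(\log_qN)/r$ tend to zero. The normalized costs in \eqref{costs} then tend to $(c,c_W,c)$.

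\section{Converse}

We now prove Theorem~\ref{main}(i), which also completes part (iii). Fix a scheme with leakage rate at most $\epsilon$ and $r\le1/6$. Let $C$ denote either $C_R/r'$ or $C_S$, and put
\begin{align}
b=k\ell\log q,\qquad u=\sum_n\log|\cG_n|=\frac{C_W}{r}\,b,\qquad \epsilon_0=N\epsilon+1 .
\end{align}
We write $G=(G_1,\dots,G_N)$. All random variables have finite range.

\subsection{Removing the Key and the Time Dependence}

\begin{lemma}\label{lem:red}
There are an integer $m\ge\lfloor1/(2r)\rfloor$, distributions $\mu_1,\dots,\mu_m$ of $(\Delta,G)$ with $H(\Delta)=b$, called \emph{types}, and distributions $\nu_n$ on $\cG_n$, with the following properties.
\begin{enumerate}
\item[(i)] If $\mu_{i,n}$ is the law of $G_n$ under $\mu_i$, then
\begin{align}\label{avgleak}
\frac1m\sum_{i=1}^m\sum_{n=1}^N\big[I_{\mu_i}(\Delta;G_n)+D(\mu_{i,n}\|\nu_n)\big]\le\epsilon_0 .
\end{align}
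\item[(ii)] For every $\tau$, there are functions $f_n$ on $\cG_n^\tau$ whose ranges have total log-size at most $a=C(m+1)b$, such that the following holds. Let each slot $t\in[\tau]$ hold a pair $(\Delta^{[t]},G^{[t]})$ in the support of a type $\mu_{i(t)}$. Then the types and the values $A_n=f_n(G_n^{[1:\tau]})$, $n\in[N]$, determine $\sum_{t:i(t)=i}\Delta^{[t]}$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on $K$ increases the information in \eqref{leakrate} by at most $H(K)$. Given $K$, the update-upload pairs of different rounds are independent. Hence
\begin{align}
\limsup_{\tau\to\infty}\frac1\tau\sum_{t\le\tau}\sum_nI(X^{[t]},\Delta^{[t]};G_n^{[t]}\mid K)\le N\epsilon .
\end{align}
Since $K$ has finitely many values, there is a value $\kappa$ for which the inner sum, conditioned on $K=\kappa$, is at most $\epsilon_0$ in infinitely many rounds. There are only finitely many possible supports of $(X,\Delta,G)$, so infinitely many of these rounds have the same support. Call them \emph{selected}. Let $\mu$ be the law of $(X,\Delta,G)$ given $K=\kappa$ in one selected round, and let $\nu_n$ be the law of $G_n$ under $\mu$.

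Put $P_0=P$ if $C=C_S$, and $P_0=k'\lfloor P/k'\rfloor\ge P/2$ if $C=C_R/r'$. Let $m=\lfloor P_0/k\rfloor$. Choose disjoint $k$-sets $X_1,\dots,X_m$ uniformly at random, and let $\mu_i$ be $\mu$ conditioned on $X=X_i$. Each $X_i$ is uniform, so the left side of \eqref{avgleak} has expectation $\sum_nI_\mu(X,\Delta;G_n)\le\epsilon_0$. Fix a choice for which \eqref{avgleak} holds, and a set $\Omega$ of $P_0$ subpackets containing all the $X_i$.

Use $\tau$ selected rounds as the slots. Fix an initialization that is possible with $K=\kappa$, and fix possible updates and uploads in all other rounds. The storage of database $n$ after the last slot is then a function of its $\tau$ messages. If $C=C_S$, let $f_n$ be this storage. Otherwise, let $f_n$ consist of its answers to $P_0/k'$ reading sets that partition $\Omega$. In both cases, the total log-size is at most $CP_0\ell\log q\le a$. Every filling of the slots as in (ii) is a possible execution, because the selected rounds have a common support. By zero-error correctness, $(A_n)_n$ determines the model on $\Omega$. Subtracting the fixed updates gives the required sums.
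\end{proof}

Taking $\tau=1$ shows that $\Delta$ is a function of $G$ under each type.

\subsection{Layers of an Upload}

We say that $G$ is \emph{$\lambda$-spread given $U$} if every random variable $V$, jointly distributed with $(G,U)$ in any way, satisfies
\begin{align}\label{spread}
I(V;G\mid U)\ge\lambda\sum_nI(V;G_n\mid U).
\end{align}
For instance, a uniform codeword of an MDS code of rate $\lambda$ is $\lambda$-spread. Condition \eqref{spread} is the mutual information form of hypercontractivity. Part (i) of the next lemma is its standard tensorization and data processing property \cite{Nair,BG}, which we prove for completeness. Part (ii) is modeled on the Harder--Narasimhan filtration \cite{HN}.

Fix an integer $h\ge1$. Put $\gamma=(1-\frac1N)/h$ and $\lambda_j=\frac1N+j\gamma$ for $0\le j\le h$.

\begin{lemma}\label{lem:layers}
(i) Let the pairs $(G^{[t]},U^{[t]})$, $t\in[\tau]$, be independent, with $G^{[t]}$ being $\lambda$-spread given $U^{[t]}$. If each $A_n$ is a function of $G_n^{[1:\tau]}$, then $A=(A_n)_n$ is $\lambda$-spread given $\bU=U^{[1:\tau]}$.

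(ii) For every $G$, there are random variables $U^0,\dots,U^h$ such that $U^0$ is constant, $U^j$ determines $U^{j-1}$, $U^h$ determines $G$, $G$ is $\lambda_j$-spread given $U^j$, and
\begin{align}\label{layer}
I(U^j;G\mid U^{j-1})\le\lambda_j\sum_nI(U^j;G_n\mid U^{j-1}),\qquad j\in[h].
\end{align}
\end{lemma}

\begin{proof}
(i) By independence, \eqref{spread} and the chain rule,
\begin{align}
I(V;G^{[1:\tau]}\mid\bU)&=\sum_tI(V,G^{[1:t-1]},\bU;G^{[t]}\mid U^{[t]})\nonumber\\
&\ge\lambda\sum_n\sum_tI(V;G_n^{[t]}\mid G_n^{[1:t-1]},\bU)\ \ge\ \lambda\sum_nI(V;A_n\mid\bU).
\end{align}
Without changing the law of $(V,A,\bU)$, we may take $V$ to be independent of $G^{[1:\tau]}$ given $(A,\bU)$. The left side then equals $I(V;A\mid\bU)$.

(ii) Every $G$ is $\frac1N$-spread. For $1\le j<h$, choose $V$ to maximize
\begin{align}
\Phi(V)=\lambda_j\sum_nI(V;G_n\mid U^{j-1})-I(V;G\mid U^{j-1}),
\end{align}
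and set $U^j=(U^{j-1},V)$. To see that the maximum exists, fix a value of $U^{j-1}$. Choosing $V$ amounts to writing the conditional law of $G$ as a finite mixture of laws $p$, and we minimize the average of $\lambda_j\sum_nH(p_n)-H(p)$, where $p_n$ are the marginals. This function is continuous on a simplex, so the convex hull of its graph is compact and the minimum is attained.

A constant has $\Phi=0$, so $\Phi(V)\ge0$, which is \eqref{layer}. For any $V'$ we have $\Phi(V,V')\le\Phi(V)$. By the chain rule, this says that $G$ is $\lambda_j$-spread given $U^j$. Finally, put $U^h=(U^{h-1},G)$. Then \eqref{spread} is trivial, and \eqref{layer} is subadditivity of entropy, since $\lambda_h=1$.
\end{proof}

Fix such variables for each type $i$. For $v\in[h]$, define under $\mu_i$
\begin{align}
w_{i,v}=I(U^v;\Delta\mid U^{v-1}),\qquad u_{i,v}=\sum_nI(U^v;G_n\mid U^{v-1}),
\end{align}
and let $w_v$ and $u_v$ be their averages over $i\in[m]$. Then $\sum_vw_v=b$ and $\sum_vu_v\le u$. Since $\Delta$ is a function of $G$, inequality \eqref{layer} gives, for every $i$ and $n$,
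\begin{align}
\sum_{v\le j}\lambda_vu_{i,v}\ge I(U^j;G)\ge I(U^j;G_n,\Delta)\ge I(U^j;G_n)+I(U^j;\Delta)-I(\Delta;G_n).
\end{align}
Average over $n$ and $i$. Using \eqref{avgleak} and $\lambda_v-\frac1N=v\gamma$, we obtain the writing bound
\begin{align}\label{wbound}
\sum_{v\le j}w_v\le\gamma\sum_{v\le j}v\,u_v+\epsilon_0,\qquad j\in[h].
\end{align}

\subsection{Masking by Other Users}

Put $\sigma=\lceil\sqrt m\rceil<m$ and $R=\lceil N\sigma a\rceil$. For $\cB\subset[m]$, consider the following experiment. There are $R$ \emph{background} users of each type in $\cB$, and one \emph{active} user of each type outside $\cB$. Each user independently draws $(\Delta,G,U^0,\dots,U^h)$ according to its type. An independent uniform bijection $\Pi$ assigns the users to slots, and $A=(A_n)_n$ is computed as in Lemma~\ref{lem:red}(ii). Let $\bU^j$ consist of $\Pi$ and the variables $U^j$ of all users. Let $\Gamma$ consist of the uploads $G$ of the active users. Define
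\begin{align}
e_j(\cB)=\sum_nI(A_n;\Gamma\mid\bU^j).
\end{align}
We choose $\cB$ at random. Take a uniform ordering $(i_1,\dots,i_m)$ of the types and an independent uniform $s\in[\sigma]$, and let $\cB=\cB_s=\{i_1,\dots,i_{s-1}\}$. The next lemma shows that the background hides the active users from each individual answer, even after their first $j$ layers are revealed.

\begin{lemma}\label{lem:mask}
For every $j$, we have $\mathbb E\,e_j(\cB)\le m\eta$, where
\begin{align}
\eta=N+1+u\Big(m^{-1/4}+\frac{4(\epsilon_0+1)}{\log m}\Big).
\end{align}
\end{lemma}

\begin{proof}
Fix $n$ and $j$. For $i\notin\cB$, define a channel with input $g\in\cG_n$ as follows. Run the experiment with $g$ as the $n$th message of the active user of type $i$. The output $Y^{\cB,i}$ consists of $A_n$, $\Pi$, the variables $U^j$ of all other users, and the uploads of the other active users. Let
\begin{align}
\psi(\cB,i)=I_{\mu_i}(Y^{\cB,i};G_n\mid U^j),
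\end{align}
where the subscript gives the type of the user that supplies $(G_n,U^j)$. Expand $I(A_n;\Gamma\mid\bU^j)$ by the chain rule over the active users. The term of user $i$ is at most $I_{\mu_i}(Y^{\cB,i};G\mid U^j)$. This equals $\psi(\cB,i)$, since the channel sees only $G_n$. Given $s$ and $\cB_s$, the type $i_s$ is uniform outside $\cB_s$. Therefore,
\begin{align}\label{m1}
\mathbb E\,I(A_n;\Gamma\mid\bU^j)\le m\,\mathbb E\,\psi(\cB_s,i_s).
\end{align}

\emph{Inputs of a background type:} We claim that
\begin{align}\label{m2}
I_{\mu_{i'}}(Y^{\cB,i};G_n\mid U^j)\le a/R\qquad\text{for all } i'\in\cB .
\end{align}
If the input is supplied by a user of type $i'$, there are $R+1$ users of that type. Let $\Theta$ consist of the supplier's $U^j$ and all of $Y^{\cB,i}$ except $A_n$. The part of $Y^{\cB,i}$ other than $A_n$ is independent of the supplier, so the left side of \eqref{m2} equals $I(A_n;G_n\mid\Theta)$. Given $\Theta$, the $n$th messages of the $R+1$ users are independent. Their conditional mutual informations with $A_n$ therefore sum to at most $H(A_n)\le a$. These $R+1$ terms are equal, because $\Pi$ is uniform and the users are exchangeable. This proves \eqref{m2}.

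\emph{Comparing the channels:} Fix the ordering. Feed the same input $G_n$ into independent copies of the channels $Y^{\cB_s,i_s}$, $s\in[\sigma]$, and call the outputs $Y_1,\dots,Y_\sigma$. For a distribution $p$ of $G_n$, let
\begin{align}
\varphi_s(p)=I(Y_s;G_n\mid Y_{>s})=H(Y_s\mid Y_{>s})-H(Y_s\mid G_n).
\end{align}
The first entropy is concave in $p$ and the second is linear, so $\varphi_s$ is concave. It is also nonnegative, and the chain rule gives
\begin{align}\label{m3}
\sum_{s=1}^\sigma\varphi_s(p)\le\log|\cG_n| .
\end{align}
Now let a user of type $i_s$ supply the input. This type is in the background of every later channel. By \eqref{m2} and the conditional independence of the outputs,
\begin{align}\label{m4}
\psi(\cB_s,i_s)\le I(Y_{>s};G_n\mid U^j)+I(Y_s;G_n\mid Y_{>s},U^j)\le\frac{\sigma a}R+\varphi_s(\mu_{i_s,n}).
\end{align}
In the last term we dropped $U^j$. This is allowed because $H(Y_s\mid G_n,Y_{>s},U^j)=H(Y_s\mid G_n)$ and conditioning reduces entropy. The right side of \eqref{m4} involves the supplier only through the marginal $\mu_{i_s,n}$.

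\emph{Changing the input distribution:} Write $p=\mu_{i_s,n}$ and $\Lambda=m^{1/4}$. Let $F=\{g:p(g)>\Lambda\nu_n(g)\}$. Since $\nu_n(F)\le1/\Lambda$, data processing for divergence gives $D(p\|\nu_n)\ge p(F)\log\Lambda-1$. Conditioning on the indicator of $F$ gives
\begin{align}
\varphi_s(p)\le1+p(F)\log|\cG_n|+p(F^c)\,\varphi_s\big(p(\cdot\mid F^c)\big),
\end{align}
where the last term is absent if $p(F^c)=0$. Since $p\le\Lambda\nu_n$ on $F^c$, the law $\nu_n$ is a mixture in which $p(\cdot\mid F^c)$ has weight $p(F^c)/\Lambda$. By concavity and nonnegativity, the last term is at most $\Lambda\varphi_s(\nu_n)$. Hence
\begin{align}\label{m5}
\varphi_s(\mu_{i_s,n})\le1+\frac{D(\mu_{i_s,n}\|\nu_n)+1}{\log\Lambda}\log|\cG_n|+\Lambda\varphi_s(\nu_n).
\end{align}
Insert \eqref{m5} into \eqref{m4}, and average over $s$ and the ordering. The type $i_s$ is uniform, so \eqref{avgleak} and \eqref{m3} yield
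\begin{align}
\mathbb E\,\psi(\cB_s,i_s)\le\frac1N+1+\Big(\frac{\epsilon_0+1}{\log\Lambda}+\frac\Lambda\sigma\Big)\log|\cG_n| .
\end{align}
Summing \eqref{m1} over $n$ completes the proof.
\end{proof}

\subsection{The Tradeoff}

For a fixed $\cB$, let $a_v=\sum_nI(A_n;\bU^v\mid\bU^{v-1},\Gamma)$. Since $\bU^h$ determines $A$, we have $\sum_va_v\le a$ and
\begin{align}\label{up}
H(A\mid\bU^j)\le\sum_nH(A_n\mid\bU^j)=e_j(\cB)+\sum_{v>j}a_v .
\end{align}
Apply Lemma~\ref{lem:layers}(i) for each value of $\Pi$. Condition each background user on $U^{v-1}$, and each active user on $(U^{v-1},G)$, for which \eqref{spread} is trivial. It follows that $A$ is $\lambda_{v-1}$-spread given $(\bU^{v-1},\Gamma)$. Thus,
\begin{align}\label{low1}
H(A\mid\bU^j,\Gamma)=\sum_{v>j}I(A;\bU^v\mid\bU^{v-1},\Gamma)\ge\sum_{v>j}\lambda_{v-1}a_v .
\end{align}
An active user is the only user of its type, so $A$ and $\Pi$ determine its increment. These increments are functions of $\Gamma$, and they are independent given $\bU^j$. Therefore,
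\begin{align}\label{low2}
I(A;\Gamma\mid\bU^j)\ge\sum_{i\notin\cB}H_{\mu_i}(\Delta\mid U^j)=\sum_{i\notin\cB}\sum_{v>j}w_{i,v}.
\end{align}
The left sides of \eqref{low1} and \eqref{low2} add up to the left side of \eqref{up}. Average over $\cB$, and write $\bar a_v=\mathbb E\,a_v$. Each type is active with probability at least $1-\sigma/m$, and $1-\lambda_{v-1}=(h+1-v)\gamma$. With Lemma~\ref{lem:mask}, we obtain the reading bound
\begin{align}\label{rbound}
(m-\sigma)\sum_{v>j}w_v\le\gamma\sum_{v>j}(h+1-v)\,\bar a_v+m\eta,\qquad 0\le j<h .
\end{align}

Combine the inequalities \eqref{wbound} with weights $\frac1j-\frac1{j+1}$ for $j<h$ and weight $\frac1h$ for $j=h$. These weights sum to one, and layer $v$ receives total weight $1/v$. Combine \eqref{rbound} in the same way, with the order of the layers reversed. This gives
\begin{align}
\sum_v\frac{w_v}v\le\gamma u+\epsilon_0,\qquad
(m-\sigma)\sum_v\frac{w_v}{h+1-v}\le\gamma a+m\eta .
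\end{align}
The numbers $w_v/b$ form a probability distribution on $[h]$. Let $\bar v$ be its mean. By Jensen's inequality,
\begin{align}\label{final}
\frac1{\bar v}\le\gamma\frac{C_W}r+\frac{\epsilon_0}b,\qquad
\frac1{h+1-\bar v}\le\frac{\gamma C(m+1)+m\eta/b}{m-\sigma}.
\end{align}

Finally, take a sequence of schemes that achieves $(c_R,c_W,c_S)$, and keep $h$ fixed. Along this sequence, $m\to\infty$, $b\to\infty$, and $u/b=C_W/r$ stays bounded. Hence $\sigma/m$, $\epsilon_0/b$ and $\eta/b$ tend to zero. Pass to a subsequence on which $\bar v$ converges to some $v^*\in[1,h]$. Let $c$ be $c_R$ or $c_S$, according to the choice of $C$. Then \eqref{final} gives $1/c_W\le\gamma v^*$ and $1/c\le\gamma(h+1-v^*)$, so
\begin{align}
\frac1{c_W}+\frac1c\le\gamma(h+1)=\Big(1+\frac1h\Big)\Big(1-\frac1N\Big).
\end{align}
Since $h$ is arbitrary and both choices of $c$ are allowed, \eqref{region} follows. \hfill$\square$

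\section{Conclusions}

We proved a converse for FL with top $r$ sparsification and privacy over all rounds, for the protocol format of \cite{VU} in the limit of small $r$ and large fields. It covers nonlinear schemes, finite shared keys and any fixed leakage rate. Perfectly private schemes with linear storage meet it whenever $c_W+\min\{c_R,c_S\}\le N$, as well as at the symmetric point and at the integer points. Our results do not determine the rest of the boundary near its two ends. They also leave open the optimal index overhead over small fields, colluding databases, and leakage budgets that grow with the size of the update.

\end{document}
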